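\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\overline{\Omega}}
\newcommand{\by}{\bar y}
\newcommand{\bu}{\bar u}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimality conditions for multisolution $p$-Laplacian\\ control problems in the degenerate case $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} We study an optimal control problem for bounded solutions of $-\Delta_p y=f(y)+u$ in a $C^{1,1}$ domain, with $p>2$, constraints $a\le u\le b$, and a cost that is convex in the control. The function $f$ is any $C^1$ function: no monotonicity or sign condition is imposed. We prove a maximum principle of Fritz John type which holds across the critical set of the optimal state, except at the critical points where $f(y)+a$ or $f(y)+b$ vanishes. Suppose that $f'(y)\ne0$ at these points and $f'(y)<0$ at those on the boundary, as is the case for almost all $(a,b)$. Then the principle holds in the whole domain, with a possible singular measure of known sign in the adjoint equation. A sufficient condition for normality is also given.
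\end{quote}

\section{Introduction}

When the nonlinear term of an elliptic equation is not monotone, one control may have several states, and there is no control-to-state map to differentiate. For semilinear equations, optimality conditions in this situation go back to Lions \cite{Lions} and Bonnans and Casas \cite{BC}. See Vexler \cite{Vexler} for recent results on normality and second-order conditions. The $p$-Laplacian brings a second difficulty: its linearization is singular ($p<2$) or degenerate ($p>2$) where the gradient of the state vanishes. Well-posed equations of this kind were treated by Casas and Fern\'andez \cite{CF} and by Lou \cite{Lou03}.

Lou and Luan \cite[Theorem 2.2]{LL} overcame both difficulties for $-\Delta_py=f(y)+u$, $a\le u\le b$, when $1<p<2$. They left the case $p>2$ open, and noted that the available result \cite{Lou03} requires $f'\le-\gamma<0$, which makes the equation well-posed \cite[Remark 2.3]{LL}. The obstacle is a loss of compactness. For $p<2$ the energy of the adjoint equation dominates the $H^1_0$ norm. For $p>2$ it does not, so normalized approximate multipliers might concentrate near the critical set and have a trivial limit.

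This paper treats $p>2$ for every $f\in C^1(\R)$. Both $f'(\by)$ and $f(\by)+\bu$ may vanish or change sign, and the critical set of the optimal state $\by$ may have interior points. Let $\Gamma$ be the set of critical points at which $f(\by)\in\{-a,-b\}$. Theorem \ref{T1} gives a nontrivial multiplier satisfying the adjoint equation and the maximum condition in $\Omega\setminus\Gamma$. In \cite{LL}, by comparison, the adjoint equation is stated on $\{\nabla\by\neq0\}$. Theorem \ref{T2} extends our conditions to all of $\Omega$, with a possible singular measure, under an assumption that holds for almost all $(a,b)$. Theorem \ref{T3} is a normality criterion. It covers $f(y)=\lambda|y|^{p-2}y$ for every $\lambda\in\R$ when $a<0<b$.

The main idea is that the maximum condition supplies the missing compactness. Where an approximate adjoint state is large, the control is close to $a$ or $b$. Near a critical point outside $\Gamma$, the right-hand side of the state equation is then close to a nonzero constant. This yields Hardy and Sobolev inequalities \emph{on the superlevel sets of the adjoint state}, and these suffice for a Harnack estimate.

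Several tools are borrowed. Damascelli and Sciunzi \cite{DS1,DS2} differentiated the equation to control the inverse of the gradient, and deduced Sobolev and Harnack inequalities for the linearized operator, for positive locally Lipschitz nonlinearities. We adapt this idea to a measurable right-hand side which is under control only on a superlevel set. We also use the method of Bombieri--Giusti \cite{BG} and Moser \cite{Moser}, the truncation estimates of Boccardo and Gallou\"et \cite{BoG}, and Barbu's localization terms \cite{Barbu}.

Section 2 states the problem and the results. Section 3 introduces the approximation problems, and Section 4 derives and estimates their multipliers. The theorems are proved in Section 5 and illustrated in Section 6.

\section{Formulation of the control problem and the main results}

Throughout, $p>2$ and $\Omega\subset\R^n$ $(n\ge1)$ is a bounded domain of class $C^{1,1}$. The state equation and the cost functional are
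\begin{equation}\label{state}
-\Div(|\nabla y|^{p-2}\nabla y)=f(y)+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
\begin{equation}
J(y,u)=\int_\Omega\big(f^0(x,y)+g(x,u)\big)\,dx .
\end{equation}
Our assumptions are these.

\smallskip
(S1) $U=[a,b]$ with $a<b$, and $\mathcal U$ is the set of measurable functions $u:\Omega\to U$.

(S2) $f\in C^1(\R)$.

(S3) $f^0(x,y)$ is measurable in $x$ and $C^1$ in $y$, and $f^0,f^0_y$ are bounded on bounded subsets of $\Omega\times\R$.

(S4) $g(x,u)$ is bounded on $\Omega\times U$, measurable in $x$, and continuous and convex in $u$.

\smallskip
Let $\mathcal A$ be the set of pairs $(y,u)\in\big(W^{1,p}_0(\Omega)\cap L^\infty(\Omega)\big)\times\mathcal U$ satisfying \eqref{state}. Under the subcritical growth condition of \cite{LL}, every weak solution is bounded, so boundedness is then no restriction.

\medskip
\textbf{Problem (P).} Minimize $J$ over $\mathcal A$.

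\medskip
Fix an optimal pair $(\by,\bu)$. By Lemma \ref{reg} below, $\by\in C^1(\bO)$. Put
\[
Z=\{x\in\bO:\nabla\by(x)=0\},\qquad \Omega_0=\Omega\setminus Z,\qquad
A=|\nabla\by|^{p-2}\Big(I+(p-2)\frac{\nabla\by(\nabla\by)^T}{|\nabla\by|^2}\Big)\ \text{ in }\Omega_0,
\]
\[
\Gamma_a=Z\cap\{f(\by)+a=0\},\qquad \Gamma_b=Z\cap\{f(\by)+b=0\},
\]
\[
\Gamma=\Gamma_a\cup\Gamma_b,\qquad \Gamma^+=\Gamma\cap\{f'(\by)>0\}.
\]
The sets $\Gamma_a$ and $\Gamma_b$ are compact and disjoint. By \cite[Theorem 1.1]{Lou08}, a bounded right-hand side of the $p$-Laplace equation vanishes a.e.\ on the critical set of the solution. Hence the control is already known on $\Gamma$:
\begin{equation}\label{onGamma}
\bu=a\ \text{ a.e. on }\Gamma_a,\qquad \bu=b\ \text{ a.e. on }\Gamma_b .
\end{equation}

For a compact set $S\subset Z$, let $\mathcal X(S)$ consist of the measurable functions $\psi$ on $\bO\setminus S$ which are continuous on $\bO\setminus Z$, vanish on $\partial\Omega\setminus Z$, belong to $H^1_{\rm loc}(\Omega_0)$, and satisfy
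\[
\|\psi\|_{L^\infty(K)}+\int_{K\cap\Omega_0}|\nabla\by|^{p-2}|\nabla\psi|^2\,dx<\infty
\quad\text{for every compact }K\subset\bO\setminus S .
\]
We write $C^1_0(\bO)$ for the functions in $C^1(\bO)$ that vanish on $\partial\Omega$.

\begin{Theorem}\label{T1}
Let $p>2$, let {\rm(S1)--(S4)} hold, and let $(\by,\bu)$ solve Problem {\rm(P)}. There exist $\mu\ge0$ and $\psi\in\mathcal X(\Gamma)$ such that
\begin{equation}\label{nontriv}
\mu>0\quad\text{or}\quad\psi\not\equiv0\ \text{ in }\Omega_0,
\end{equation}
\begin{equation}\label{adj}
\int_{\Omega_0}A\nabla\psi\cdot\nabla\varphi\,dx=\int_\Omega\big(f'(\by)\psi-\mu f^0_y(x,\by)\big)\varphi\,dx
\end{equation}
for every $\varphi\in C^1_0(\bO)$ vanishing near $\Gamma$, and
\begin{equation}\label{max}
\psi(x)\bu(x)-\mu g(x,\bu(x))=\max_{u\in U}\big(\psi(x)u-\mu g(x,u)\big)
\end{equation}
for a.e.\ $x\in\Omega\setminus\Gamma$. The function $\psi$ is bounded above near $\Gamma_a$ and bounded below near $\Gamma_b$. If $\mu=0$, then $\psi=0$ a.e.\ on $Z\setminus\Gamma$, and $\eta\psi|\psi|\in W^{1,1}_0(\Omega)$ for every $\eta\in C^1(\bO)$ vanishing near $\Gamma$.
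\end{Theorem}

\begin{Theorem}\label{T2}
In addition to the hypotheses of Theorem \ref{T1}, assume that
\begin{equation}\label{R}
f'(\by)\neq0\ \text{ on }\Gamma,\qquad \Gamma^+\cap\partial\Omega=\emptyset .
\end{equation}
Then $(\mu,\psi)$ in Theorem \ref{T1} can be chosen so that $\psi\in\mathcal X(\Gamma^+)\cap L^1(\Omega)$, $A\nabla\psi\in L^r(\Omega_0)$ for some $r>1$, \eqref{max} holds a.e.\ in $\Omega$, and
\begin{equation}\label{adj2}
\int_{\Omega_0}A\nabla\psi\cdot\nabla\varphi\,dx=\int_\Omega\big(f'(\by)\psi-\mu f^0_y(x,\by)\big)\varphi\,dx+\int_{\Gamma^+}f'(\by)\varphi\,d\sigma
\end{equation}
for all $\varphi\in C^1_0(\bO)$. Here $\sigma$ is a finite signed measure on $\Gamma^+$, singular with respect to Lebesgue measure, with $\sigma\le0$ on $\Gamma_a$ and $\sigma\ge0$ on $\Gamma_b$.
\end{Theorem}

\begin{Theorem}\label{T3}
In addition to the hypotheses of Theorem \ref{T1}, assume that
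\begin{equation}\label{N}
a<\Pi(s):=\frac{sf'(s)}{p-1}-f(s)<b\qquad\text{for all }s\in\by(\bO).
\end{equation}
Then \eqref{R} holds, and one can take $\mu=1$ in Theorem \ref{T2}.
\end{Theorem}

\begin{Remark}
Condition \eqref{nontriv} excludes abnormal multipliers carried by the critical set alone. The $H^1_0$ regularity obtained in \cite{LL} cannot be expected here. In the interior of $Z\setminus\Gamma$, equation \eqref{adj} reads $f'(\by)\psi=\mu f^0_y(x,\by)$, and $f^0_y$ is only measurable in $x$.
\end{Remark}

\begin{Remark}
If $-a$ and $-b$ are regular values of $f$ different from $f(0)$, then \eqref{R} holds for every admissible state. By Sard's theorem this covers almost all $(a,b)$, for any given $f$. Example \ref{ex2} shows that the first condition in \eqref{R} cannot be dropped. We do not know whether the second one can be dropped, or whether one can always take $\sigma=0$.
\end{Remark}

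\section{Approximation problems}

For $\varepsilon\in[0,1]$ put $V_\varepsilon(\xi)=(\varepsilon^2+|\xi|^2)^{(p-2)/2}\xi$. We use the following known regularity result. Its first part follows from the standard $L^\infty$ estimate and \cite[Theorem 1]{Lieberman}. Its second part is the $L^q$ theory for uniformly elliptic equations with continuous coefficients \cite[Chapter 9]{GT}.

\begin{Lemma}\label{reg}
For each $L>0$ there are $\alpha\in(0,1)$ and $C>0$ with the following property. If $\varepsilon\in[0,1]$ and $\|F\|_{L^\infty(\Omega)}\le L$, then the unique solution $y\in W^{1,p}_0(\Omega)$ of $-\Div V_\varepsilon(\nabla y)=F$ satisfies $\|y\|_{C^{1,\alpha}(\bO)}\le C$. If $\varepsilon>0$, then also $y\in W^{2,q}(\Omega)$ for all $q<\infty$.
\end{Lemma}

Let $\varepsilon_k=1/k$, and let $z_k\in W^{1,p}_0(\Omega)$ solve $-\Div V_{\varepsilon_k}(\nabla z_k)=f(\by)+\bu$. By compactness and uniqueness, $z_k\to\by$ in $C^1(\bO)$. Hence
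\[
\delta_k:=\|f(z_k)-f(\by)\|_{L^\infty(\Omega)}\to0 .
\]
We keep the nonlinearity in the equation and add a uniformly small auxiliary control $w$.

\medskip
\textbf{Problem $(P_k)$.} Minimize
\[
\widetilde J(y,u)=J(y,u)+\int_\Omega\big(|y-\by|^2+|u-\bu|^2\big)\,dx
\]
over $(y,u,w)\in W^{1,p}_0(\Omega)\times\mathcal U\times L^\infty(\Omega)$ such that
\begin{equation}\label{statek}
-\Div V_{\varepsilon_k}(\nabla y)=f(y)+u+w,\qquad |w|\le\delta_k,\qquad |y-\by|\le1 .
\end{equation}

\begin{Lemma}\label{conv}
For large $k$, Problem $(P_k)$ has a solution $(y_k,u_k,w_k)$. The sequence $(y_k)$ is bounded in $C^{1,\alpha}(\bO)$, $y_k\to\by$ in $C^1(\bO)$, and $u_k\to\bu$ in $L^2(\Omega)$.
\end{Lemma}

\begin{proof}
For large $k$ the triple $(z_k,\bu,f(\by)-f(z_k))$ is feasible. By Lemma \ref{reg}, the feasible states are bounded in $C^{1,\alpha}(\bO)$ uniformly in $k$. The constraints are preserved under $C^1$ convergence of $y$ and weak $L^2$ convergence of $(u,w)$. By (S3) and (S4), $J$ and $\widetilde J$ are lower semicontinuous for this convergence. So a minimizer exists, and
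\[
\limsup_{k\to\infty}\widetilde J(y_k,u_k)\le\lim_{k\to\infty}\widetilde J(z_k,\bu)=J(\by,\bu).
\]
Every subsequence of $(y_k,u_k)$ has a further subsequence converging in the above sense, and the limit lies in $\mathcal A$ because $\varepsilon_k,\delta_k\to0$. Thus $\liminf J(y_k,u_k)\ge J(\by,\bu)$. It follows that $y_k\to\by$ and $u_k\to\bu$ in $L^2(\Omega)$. The $C^{1,\alpha}$ bound gives the convergence in $C^1(\bO)$.
\end{proof}

We discard finitely many $k$, so that $\|y_k-\by\|_{L^\infty(\Omega)}<1$, and write
\[
\omega_k=(\varepsilon_k^2+|\nabla y_k|^2)^{1/2},\qquad
A_k=\omega_k^{p-2}\Big(I+(p-2)\frac{\nabla y_k(\nabla y_k)^T}{\omega_k^2}\Big),\qquad
\cE_k(v)=\int_\Omega\omega_k^{p-2}|\nabla v|^2\,dx,
\]
\[
F_k=f(y_k)+u_k+w_k,\qquad h_k=f^0_y(x,y_k)+2(y_k-\by).
\]
Then $\omega_k^{p-2}I\le A_k\le(p-1)\omega_k^{p-2}I$. The functions $\omega_k$, $f'(y_k)$ and $h_k$ are uniformly bounded, and $\omega_k\to|\nabla\by|$ uniformly on $\bO$. From now on, constants denoted by $C$ do not depend on $k$.

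\section{Optimality conditions for approximation problems}

\begin{Proposition}\label{FJ}
There exist $\mu_k\ge0$ and $\psi_k\in C^1_0(\bO)$, not both zero, such that
\begin{equation}\label{adjk}
-\Div(A_k\nabla\psi_k)=f'(y_k)\psi_k-\mu_kh_k\quad\text{in }\Omega
\end{equation}
and, for a.e.\ $x\in\Omega$ and all $u\in U$,
\begin{equation}\label{maxk}
\psi_k(u-u_k)\le\mu_k\big(g(x,u)-g(x,u_k)+|u-\bu|^2\big).
\end{equation}
In particular, with $M=2\sup|g|+(b-a)^2$,
\begin{equation}\label{bang}
\psi_k^+(b-u_k)+\psi_k^-(u_k-a)\le M\mu_k\quad\text{a.e. in }\Omega .
\end{equation}
\end{Proposition}

\begin{proof}
We use the following case of the smooth--convex extremum principle of Ioffe and Tihomirov \cite[Section 1.1]{IT}. Let $X,Y$ be Banach spaces. Let $E:X\to Y$ and $j:X\to\R$ be $C^1$, with $E'(y_*)$ Fredholm. Let $\mathcal C$ be a convex set, $\Lambda:\mathcal C\to Y$ affine, and $j_1:\mathcal C\to\R$ convex. Suppose that $(y_*,c_*)$ minimizes $j(y)+j_1(c)$ among the pairs with $E(y)=\Lambda(c)$ and $y$ near $y_*$. Then there is a nonzero pair $(\mu,\psi)\in[0,\infty)\times Y^*$ such that $\mu j'(y_*)+\psi\circ E'(y_*)=0$ and $c_*$ minimizes $\mu j_1(c)-\langle\psi,\Lambda(c)\rangle$ on $\mathcal C$.

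Fix $q>\max\{n,2\}$, and take $X=W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega)$, $Y=L^q(\Omega)$, $c=(u,w)$, $\Lambda(c)=u+w$ and
\[
E(y)=-\Div V_{\varepsilon_k}(\nabla y)-f(y).
\]
Let $j$ and $j_1$ be the state part and the control part of $\widetilde J$. Since $X$ embeds compactly in $C^1(\bO)$, the maps $E$ and $j$ are $C^1$. Moreover, the operator
\[
T\varphi:=E'(y_k)\varphi=-\Div(A_k\nabla\varphi)-f'(y_k)\varphi
\]
is a compact perturbation of the isomorphism $\varphi\mapsto-\tr(A_kD^2\varphi)$; see \cite[Theorem 9.15]{GT}. So $T$ is Fredholm of index zero. We obtain a nonzero pair $(\mu_k,\psi_k)\in[0,\infty)\times L^{q'}(\Omega)$ with
\begin{equation}\label{veryweak}
\int_\Omega(\psi_kT\varphi+\mu_kh_k\varphi)\,dx=0\qquad\text{for all }\varphi\in X,
\end{equation}
such that $u_k$ minimizes $\int_\Omega\big(\mu_kg(x,u)+\mu_k|u-\bu|^2-\psi_ku\big)dx$ over $\mathcal U$. Varying $u_k$ on arbitrary measurable sets gives \eqref{maxk}. The choices $u=b$ and $u=a$ give \eqref{bang}.

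It remains to show that $\psi_k\in X$. Since $T$ is symmetric, $\ker T$ is contained in the annihilator $(TX)^\perp$. Since the index is zero, these spaces coincide. By \eqref{veryweak}, $\mu_kh_k$ is orthogonal to $\ker T$, so $-\mu_kh_k=T\tilde\psi$ for some $\tilde\psi\in X$. Then $\psi_k-\tilde\psi\in(TX)^\perp=\ker T$. Hence $\psi_k\in X$, and \eqref{adjk} holds.
\end{proof}

The pair $(\mu_k,\psi_k)$ may be multiplied by any positive number, and the estimates below do not depend on this choice. The substitution $(y,u,w,\psi)\mapsto(-y,-u,-w,-\psi)$ leads to a problem of the same type with $\Gamma_a$ and $\Gamma_b$ interchanged. So each statement about $\psi_k^+$ and $\Gamma_b$ has a \emph{mirror version} about $\psi_k^-$ and $\Gamma_a$.

The next lemma contains the Hardy and Sobolev inequalities. Put
\[
\beta=\frac1{4p},\qquad \vartheta=\frac1{8n(p-1)},\qquad \chi=\frac n{n-1}\quad(\chi=2\text{ if }n=1).
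\]

\begin{Lemma}\label{Hardy}
Let $F_0\ne0$ be a constant, and let $v$ be a Lipschitz function on $\R^n$ vanishing outside $\Omega$. If $|F_k-F_0|\le\vartheta|F_0|$ a.e.\ on $\{v\ne0\}$, then
\begin{equation}\label{HS}
\int_\Omega\omega_k^{2-p-\beta}v^2\,dx+\|v\|^2_{L^{2\chi}(\Omega)}\le C\cE_k(v),
\end{equation}
where $C$ depends on $F_0$ but not on $k$ or $v$.
\end{Lemma}

\begin{proof}
Write $y,\omega,F$ for $y_k,\omega_k,F_k$. Since $F=-\tr(A_kD^2y)$, we have $|F|\le(p-1)\sqrt n\,\omega^{p-2}|D^2y|$, with the Hilbert--Schmidt norm. On $\{v\ne0\}$ we have $|F_0|\le2|F|$. Therefore, a.e.\ on this set,
\begin{equation}\label{pt}
|F_0|\le C\omega^{p-2}|D^2y|,\qquad |F-F_0|\le\frac1{4\sqrt n}\,\omega^{p-2}|D^2y| .
\end{equation}
The field $V=V_{\varepsilon_k}(\nabla y)$ belongs to $H^1(\Omega)$, and $\partial_iV=A_k\nabla\partial_iy$. For $\xi\in C_c^\infty(\Omega)$, and hence for $\xi\in H^1_0(\Omega)$,
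\[
\int_\Omega\partial_iV\cdot\nabla\xi\,dx=\int_\Omega(\Div V)\,\partial_i\xi\,dx=-\int_\Omega(F-F_0)\,\partial_i\xi\,dx .
\]
Take $\xi=v^2\omega^{-\beta}\partial_iy$ and sum over $i$. Since $D^2y\,\nabla y=\omega\nabla\omega$, this gives
\begin{align*}
&\int_\Omega v^2\omega^{-\beta}\Big(\sum_iA_k\nabla\partial_iy\cdot\nabla\partial_iy-\beta A_k\nabla\omega\cdot\nabla\omega\Big)dx\\
&\qquad=-\int_\Omega v^2\omega^{-\beta}(F-F_0)\Big(\Delta y-\beta\frac{\nabla\omega\cdot\nabla y}{\omega}\Big)dx\\
&\qquad\quad-2\int_\Omega v\omega^{-\beta}\big(\omega A_k\nabla\omega+(F-F_0)\nabla y\big)\cdot\nabla v\,dx .
\end{align*}
Put $Q=\int_\Omega v^2\omega^{p-2-\beta}|D^2y|^2dx$, and note that $|\nabla\omega|\le|D^2y|$. The left-hand side is at least $(1-\beta(p-1))Q$. By \eqref{pt}, the first term on the right is at most $\frac{1+\beta}4Q$. Consequently
\[
\tfrac12Q\le C\int_\Omega\omega^{p-1-\beta}|D^2y||v||\nabla v|\,dx
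\le CQ^{1/2}\Big(\int_\Omega\omega^{p-\beta}|\nabla v|^2dx\Big)^{1/2}.
\]
As $\omega$ is bounded, $Q\le C\cE_k(v)$. The first inequality in \eqref{pt} now bounds the first term of \eqref{HS}. For the second, the Sobolev inequality in $W^{1,1}_0(\Omega)$ gives
\[
\|v^2\|_{L^\chi(\Omega)}\le C\int_\Omega|v||\nabla v|\,dx\le C\Big(\int_\Omega\omega^{2-p}v^2dx\Big)^{1/2}\cE_k(v)^{1/2}\le C\cE_k(v).\qedhere
\]
\end{proof}

Combining this with \eqref{bang}, we obtain a local bound and a Harnack estimate.

\begin{Lemma}\label{local}
Let $x_0\in\bO\setminus\Gamma_b$ and write $B_R=B_R(x_0)$. There are $R_0\in(0,1]$, $M_0\ge1$ and $k_0$ such that the following hold for $R\le R_0$ and $k\ge k_0$, with constants that may depend on $x_0$ and $R$.
\begin{enumerate}
\item[\rm(i)] Inequality \eqref{HS} holds for every Lipschitz $v$ vanishing outside $B_R\cap\Omega\cap\{\psi_k>M_0\mu_k\}$.
\item[\rm(ii)] For each $s>0$,
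\[
\sup_{B_{R/2}\cap\Omega}\psi_k^+\le C_s\big(\mu_k+\|\psi_k^+\|_{L^s(B_R\cap\Omega)}\big).
\]
\item[\rm(iii)] Let $B_R\subset\Omega$, $\theta>0$, $t>0$ and $t\ge M_0\mu_k$. If $\psi_k\ge-t$ in $B_R$ and $|B_{R/2}\cap\{\psi_k\le t\}|\ge\theta$, then $\psi_k\le C_\theta t$ in $B_{R/4}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If $\nabla\by(x_0)\ne0$, then $\omega_k$ is bounded away from zero near $x_0$ for large $k$, and \eqref{HS} follows from the usual Sobolev inequality. Otherwise $F_0:=f(\by(x_0))+b\ne0$. By \eqref{bang}, a.e.\ on $\{\psi_k>M_0\mu_k\}$,
\begin{equation}\label{close}
|F_k-F_0|\le|f(y_k)-f(\by(x_0))|+M/M_0+\delta_k .
\end{equation}
This holds also when $\mu_k=0$. So Lemma \ref{Hardy} applies if $R_0$ is small and $M_0,k_0$ are large.

(ii) Let $t>0$, $t\ge M_0\mu_k$, and put $\Phi=\max\{\psi_k/t,1\}$, extended by $1$ outside $\Omega$. Let $\zeta\in C^1_c(B_R)$. On $\{\Phi>1\}$ the right-hand side of \eqref{adjk} is bounded by $Ct\Phi$. For $s\ge2$, test \eqref{adjk} with $\zeta^2(\Phi^{s-1}-1)$ and use Young's inequality. With $C$ independent of $s$, we get
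\begin{equation}\label{Cacc}
\int_\Omega\zeta^2\omega_k^{p-2}\Phi^{s-2}|\nabla\Phi|^2dx\le C\int_{B_R}(\zeta^2+|\nabla\zeta|^2)\Phi^s\,dx .
\end{equation}
Apply (i) to $\zeta(\Phi^{s/2}-1)$ and the usual Sobolev inequality to $\zeta$. Since $\Phi\ge1$, \eqref{Cacc} yields
\begin{equation}\label{RH}
\|\zeta\Phi^{s/2}\|^2_{L^{2\chi}(B_R)}\le C(1+s^2)\int_{B_R}(\zeta^2+|\nabla\zeta|^2)\Phi^s\,dx .
\end{equation}
Moser's iteration now gives, for $s=2$,
\begin{equation}\label{sup}
\sup_{B_{r'}}\Phi\le C_s(r-r')^{-m_s}\|\Phi\|_{L^s(B_r)},\qquad 0<r'<r\le R .
\end{equation}
The usual interpolation argument extends this to every $s>0$; see the proof of \cite[Theorem 4.1]{HL}. To obtain (ii), take $t=M_0\mu_k+\|\psi_k^+\|_{L^s(B_R\cap\Omega)}$. If this number is zero, there is nothing to prove.

(iii) Define $\Phi$ as above, and put $\phi=2+\psi_k/t$. In $B_R$ we have $\Phi\le\phi\le3\Phi$, $|\nabla\Phi|\le|\nabla\phi|$ and $|\Div(A_k\nabla\phi)|\le C\phi$. Testing with $\zeta^2\phi^{s-1}$ shows that \eqref{Cacc} holds also for $0\le s\le\frac12$, with a uniform constant. So does \eqref{RH}.

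Given $0<s\le\frac12$, apply \eqref{RH} with the exponents $s\chi^j\le\frac12$, on balls whose radii decrease geometrically from $r$ to $(r+r')/2$. This bounds $\|\Phi\|_{L^{1/2}(B_{(r+r')/2})}$ by $\big(C(r-r')^{-m}\big)^{1/s}\|\Phi\|_{L^s(B_r)}$. Together with \eqref{sup} for the exponent $\frac12$, and after enlarging $C$ and $m$, we obtain
\begin{equation}\label{small}
\sup_{B_{r'}}\Phi^s\le C(r-r')^{-m}\int_{B_r}\Phi^s\,dx,\qquad 0<s\le\tfrac12,
\end{equation}
where $C$ and $m$ do not depend on $s$.

Next we estimate $\ell=\log\Phi$. Take $\zeta=1$ on $B_{R/2}$. By \eqref{Cacc} with $s=0$,
\[
\int_\Omega\zeta^2\omega_k^{p-2}|\nabla\ell|^2dx\le C.
\]
Applying (i) to $\zeta\min\{\ell,1\}$ gives $\int_{B_{R/2}\cap\{\ell>1\}}\omega_k^{2-p}dx\le C$. By the Cauchy--Schwarz inequality,
\[
\int_{B_{R/2}}|\nabla(\ell-1)^+|\,dx\le C .
\]
The function $(\ell-1)^+$ vanishes on a subset of $B_{R/2}$ of measure at least $\theta$. So Poincar\'e's inequality gives
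\begin{equation}\label{log}
\int_{B_{R/2}}\ell\,dx\le C_\theta .
\end{equation}

We finish as in \cite{BG,Moser}, letting constants depend on $\theta$. Put $L(r)=\sup_{B_r}\ell$, and let $R/4\le r'<r\le R/2$. Suppose that $L=L(r)\ge9$, so that $s=2L^{-1}\log L\le\frac12$. Splitting $B_r$ at the level $\ell=L/2$ and using \eqref{log}, we get
\[
\int_{B_r}\Phi^s\,dx\le|B_R|\,e^{sL/2}+\frac CL\,e^{sL}\le CL .
\]
Hence, by \eqref{small},
\[
L(r')\le\frac L2\Big(1+\frac{\log\big(C(r-r')^{-m}\big)}{\log L}\Big).
\]
The right-hand side is at most $\frac34L$ if also $L\ge C^2(r-r')^{-2m}$. Since $L(r')\le L(r)$, in all cases
\[
L(r')\le\tfrac34L(r)+C(r-r')^{-2m}.
\]
Iterate this along $r_j=R/2-\tau^jR/4$, where $\tau\in(0,1)$ and $\tau^{2m}>\frac34$. As $L(R/2)$ is finite, we get $L(R/4)\le C$.
\end{proof}

We call a sequence \emph{locally bounded} in a relatively open set $G\subset\bO$ if it is bounded on each compact subset of $G$, uniformly in $k$.

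\begin{Lemma}\label{prop}
Suppose that $\mu_k\le1$. Suppose also that each point of $\bO$ has a relative neighborhood on which either $\psi_k\le1$ for all $k$, or $\psi_k\ge-1$ for all $k$. Let $G$ be a connected component of $\bO\setminus\Gamma$. If $(\psi_k)$ is uniformly bounded on one ball contained in $G$, then it is locally bounded in $G$.
\end{Lemma}

\begin{proof}
Since $\Omega$ is of class $C^{1,1}$, the set $G$ is relatively open and $G\cap\Omega$ is connected. Let $O$ be the set of points of $G\cap\Omega$ near which $(\psi_k)$ is uniformly bounded. It is open and nonempty. Let $x_0\in G\cap\Omega\cap\overline O$. By symmetry we may assume that $\psi_k\ge-1$ on a small ball $B_R(x_0)$. There is a ball in $B_{R/2}(x_0)$ on which $(\psi_k)$ is uniformly bounded, so Lemma \ref{local}(iii) shows that $x_0\in O$. Thus $O=G\cap\Omega$.

Now let $x_0\in G\cap\partial\Omega$. By Lemma \ref{local}(ii) and its mirror version, it suffices to bound $\psi_k$ in some $L^s$, $s>0$, near $x_0$.

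Suppose first that $\nabla\by(x_0)\ne0$. Near $x_0$, for a suitable choice of sign, $\phi_k=2\pm\psi_k$ satisfies $\phi_k\ge1$ and $|\Div(A_k\nabla\phi_k)|\le C\phi_k$. The matrices $A_k$ are uniformly elliptic there for large $k$. Apply the classical Harnack inequality along a chain of balls starting from a fixed interior point. This gives $\phi_k(x)\le C\dist(x,\partial\Omega)^{-N}$ near $x_0$, with $N>0$ independent of $k$. So $s=1/(2N)$ works.

Suppose next that $\nabla\by(x_0)=0$. Since $x_0\notin\Gamma$, we have $f(0)\notin\{-a,-b\}$. Therefore the component $\Sigma$ of $\partial\Omega$ containing $x_0$ lies in $G$. Consider the collar $\Sigma_\delta=\{x\in\Omega:\dist(x,\Sigma)<\delta\}$. By \eqref{close}, for small $\delta$ and large $M_0$ and $k$, Lemma \ref{Hardy} applies with $F_0=f(0)+b$ to functions vanishing outside $\Sigma_\delta\cap\{\psi_k>M_0\mu_k\}$.

For small $\delta$, the set $\Omega\cap\partial\Sigma_\delta$ is a compact subset of $O$. Choose $t\ge M_0$ such that $\psi_k\le t$ on this set for all $k$. Let $v=(\psi_k-t)^+$ in $\Sigma_\delta$ and $v=0$ elsewhere. Testing \eqref{adjk} with $v$ and using \eqref{HS}, we find
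\[
\int_\Omega v^2dx\le C|\Sigma_\delta|^{1-1/\chi}\cE_k(v)\le C|\Sigma_\delta|^{1-1/\chi}\Big(\int_\Omega v^2dx+t^2\Big),
\]
with $C$ independent of $\delta$ and $t$. For a fixed small $\delta$, this bounds $\psi_k^+$ in $L^2(\Sigma_\delta)$. The mirror argument bounds $\psi_k^-$.
\end{proof}

\section{Proof of the main results}

We first record two lemmas on passing to the limit.

\begin{Lemma}\label{limit}
Let $\mu_k\to\mu$, and let $(\psi_k)$ be locally bounded in a relatively open set $G\subset\bO$. Along a subsequence, $\psi_k\to\psi$ weakly$^*$ in $L^\infty(K)$ for every compact $K\subset G$, locally uniformly in $G\setminus Z$, and weakly in $H^1_{\rm loc}(G\cap\Omega_0)$. For each such $K$,
\[
\int_{K\cap\Omega_0}|\nabla\by|^{p-2}|\nabla\psi|^2dx<\infty.
\]
Moreover, \eqref{adj} holds for all $\varphi\in C^1_0(\bO)$ with support in $G$, and \eqref{max} holds a.e.\ in $G$.
\end{Lemma}

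\begin{proof}
Test \eqref{adjk} with $\zeta^2\psi_k$, where $\zeta\in C^1(\bO)$ has support in $G$. This gives $\int_K\omega_k^{p-2}|\nabla\psi_k|^2dx\le C_K$. Near each point of $G\setminus Z$ the equations are uniformly elliptic, so the interior and boundary H\"older estimates \cite[Chapter 8]{GT} apply. The convergence statements follow by a diagonal argument, and the energy bound by lower semicontinuity.

The fluxes $\Theta_k=A_k\nabla\psi_k$ are bounded in $L^2(K)$. They converge weakly to $A\nabla\psi$ locally in $G\cap\Omega_0$. Since $p>2$,
\[
\int_{K\cap Z}|\Theta_k|^2dx\le C_K\sup_Z\omega_k^{p-2}\to0 .
\]
Thus $\Theta_k\rightharpoonup\mathbf 1_{\Omega_0}A\nabla\psi$ in $L^2(K)$, and \eqref{adj} follows from \eqref{adjk}.

Since $u_k\to\bu$ in $L^2(\Omega)$, we have $g(\cdot,u_k)\to g(\cdot,\bu)$ in $L^1(\Omega)$. So \eqref{maxk} passes to the limit for each $u$ in a countable dense subset of $U$. By continuity, for a.e.\ $x\in G$,
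\begin{equation}\label{prox}
\psi(u-\bu)\le\mu\big(g(x,u)-g(x,\bu)+|u-\bu|^2\big)\qquad\text{for all }u\in U .
\end{equation}
Replace $u$ by $\bu+\tau(u-\bu)$, use the convexity of $g$, divide by $\tau$ and let $\tau\to0^+$. This proves \eqref{max}.
\end{proof}

\begin{Lemma}\label{vanish}
Let $\mu_k\to0$, and let $O\subset\bO\setminus\Gamma_b$ be relatively open. Suppose that $(\psi_k^+)$ is locally bounded in $O$ and that $\psi_k\to\psi$ pointwise in $O\cap\Omega_0$. Put $\phi=\psi^+$ in $O\cap\Omega_0$ and $\phi=0$ elsewhere. Then:
\begin{enumerate}
\item[\rm(i)] $\psi_k^+\to\phi$ in $L^2(K)$ for every compact $K\subset O$, and the convergence is uniform on $K$ if $\phi\equiv0$;
\item[\rm(ii)] $\eta\phi^2\in W^{1,1}_0(\Omega)$ for every $\eta\in C^1(\bO)$ with support in $O$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $x_0\in O$ and a ball $B_R$ as in Lemma \ref{local}, with $\overline{B_R}\cap\bO\subset O$. For $\zeta\in C^1_c(B_R)$ put $v_k=\zeta(\psi_k-M_0\mu_k)^+$. These functions are uniformly bounded, and testing \eqref{adjk} with $\zeta v_k$ gives $\cE_k(v_k)\le C$. By Lemma \ref{local}(i),
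\[
\int_Zv_k^2\,dx\le C\sup_Z\omega_k^{p-2+\beta}\to0 .
\]
Together with dominated convergence outside $Z$, this proves the $L^2$ convergence in (i). If $\phi\equiv0$, Lemma \ref{local}(ii) turns it into uniform convergence.

Let $D\subset\Omega$ be measurable and $\kappa>0$. Splitting $D$ at the level $\omega_k=\kappa$ and using \eqref{HS} again, we get
\[
\int_D|\nabla(v_k^2)|\,dx\le C\Big(\int_D\omega_k^{2-p}v_k^2\,dx\Big)^{1/2}\le C\big(\kappa^\beta+\kappa^{2-p}|D|\big)^{1/2}.
\]
So the gradients $\nabla(v_k^2)$ are equi-integrable. By the Dunford--Pettis theorem, $\zeta^2\phi^2\in W^{1,1}_0(\Omega)$. A partition of unity gives (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
If $\Gamma=\bO$, take $\mu=1$. Otherwise, with the convention $\dist(x,\emptyset)=\infty$, put
\[
K_+=\{x\in\bO:\dist(x,\Gamma_b)\ge d\},\qquad K_-=\{x\in\bO:\dist(x,\Gamma_a)\ge d\}.
\]
Choose $d>0$ so small that the relative interiors of $K_+$ and $K_-$ cover $\bO$, and $K_+\cap K_-$ contains a point of $\Omega$. Then $K_+$ is a relative neighborhood of $\Gamma_a$, and $K_-$ is one of $\Gamma_b$. Set
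\[
N_k=\mu_k+\max_{K_+}\psi_k^++\max_{K_-}\psi_k^- .
\]
We claim that $N_k>0$. Otherwise $\mu_k=0$, and $\psi_k$ solves a homogeneous uniformly elliptic equation and has one sign near each point. By the Harnack inequality its zero set in $\Omega$ is open. This set is also closed in $\Omega$ and nonempty, so $\psi_k\equiv0$, contrary to Proposition \ref{FJ}.

We normalize so that $N_k=1$. Then the standing hypotheses of Lemma \ref{prop} hold.

\emph{Case 1: $(\psi_k)$ is locally bounded in $\bO\setminus\Gamma$.} Along a subsequence $\mu_k\to\mu$, and Lemma \ref{limit} gives $\psi\in\mathcal X(\Gamma)$ satisfying \eqref{adj} and \eqref{max}. Since $\psi_k\le1$ near $\Gamma_a$, the sequence $(\psi_k^+)$ is locally bounded in $\bO\setminus\Gamma_b$. If \eqref{nontriv} failed, Lemma \ref{vanish}(i) would give $\max_{K_+}\psi_k^+\to0$, and its mirror version would give $\max_{K_-}\psi_k^-\to0$. Then $N_k\to0$, a contradiction.

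\emph{Case 2: $(\psi_k)$ is not locally bounded in some component $G$ of $\bO\setminus\Gamma$.} Fix a closed ball $D\subset G\cap\Omega$. By Lemma \ref{prop}, there is a subsequence along which $1\le\max_D|\psi_k|\to\infty$. Divide $(\mu_k,\psi_k)$ by this maximum. Then $\mu_k\to0$, $\max_D|\psi_k|=1$ and $N_k\le1$. By Lemma \ref{prop} again, the new sequence is locally bounded in $G$.

Let $\psi$ be the limit in $G$ given by Lemma \ref{limit}, with $\mu=0$. If $\psi$ vanished in $G\cap\Omega_0$, Lemma \ref{vanish}(i) and its mirror version would give $\max_D|\psi_k|\to0$. So \eqref{nontriv} holds. Extend $\psi$ by zero to the other components of $\bO\setminus\Gamma$. Since $G$ is open and closed in $\bO\setminus\Gamma$ and $\mu=0$, the extension belongs to $\mathcal X(\Gamma)$ and satisfies \eqref{adj} and \eqref{max}.

In both cases $\psi\le1$ a.e.\ in $K_+\setminus\Gamma$ and $\psi\ge-1$ a.e.\ in $K_-\setminus\Gamma$. The assertions for $\mu=0$ follow from Lemma \ref{vanish} and its mirror version.
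\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
This time we normalize by
\begin{equation}\label{L1}
\mu_k+\|\psi_k\|_{L^1(\Omega)}=1 .
\end{equation}
Along a subsequence, $\mu_k\to\mu$ and $\psi_k\,dx\to\Psi$ weakly$^*$ as measures on $\bO$. Let $\Psi=\psi\,dx+\sigma$ be the Lebesgue decomposition. By \eqref{R}, the set $\Gamma^+$ is compact.

\emph{Step 1: bounds away from $\Gamma^+$.} By Lemma \ref{local}(ii) and its mirror version, $(\psi_k^+)$ is locally bounded in $\bO\setminus\Gamma_b$ and $(\psi_k^-)$ is locally bounded in $\bO\setminus\Gamma_a$. This gives the one-sided bounds on $\psi$ and the signs of $\sigma$.

Let $x_0\in\Gamma\setminus\Gamma^+$ and $s_0=\by(x_0)$, so that $f'(s_0)<0$. Choose $\delta,\gamma>0$ with $f'\le-2\gamma$ on $[s_0-\delta,s_0+\delta]$ and $f(s_0\pm\delta)\notin\{-a,-b\}$. The compact set $\{|\by-s_0|=\delta\}$ does not meet $\Gamma$. So there is $t\ge\gamma^{-1}\sup_k\|h_k\|_{L^\infty(\Omega)}$ such that $|\psi_k|\le t$ on this set for all $k$.

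Let $v=(\psi_k-t)^+$ in $\{|\by-s_0|<\delta\}$ and $v=0$ elsewhere. For large $k$, testing \eqref{adjk} with $v$ gives
\[
\cE_k(v)\le\int_\Omega(|h_k|-\gamma t)v\,dx\le0 .
\]
Hence $\psi_k\le t$ near $x_0$, and in the same way $\psi_k\ge-t$ there. Thus $(\psi_k)$ is locally bounded in $\bO\setminus\Gamma^+$, and $\sigma$ is carried by $\Gamma^+$. We pass to the subsequence of Lemma \ref{limit}. Then $\psi\in\mathcal X(\Gamma^+)$, and \eqref{max} holds a.e.\ outside $\Gamma^+$. The assertions of Theorem \ref{T1} for $\mu=0$ follow from Lemma \ref{vanish} as before.

\emph{Step 2: a pointwise estimate.} Put $m=\max\{1/\alpha,(p-2)/2\}$. We claim that
\begin{equation}\label{ptw}
|\psi_k|\le C\omega_k^{-mn}\quad\text{in }\Omega .
\end{equation}
Fix $x\in\Omega$, and let $\kappa=\omega_k(x)$ and $\rho=c\kappa^m$. The functions $\omega_k$ are bounded in $C^{0,\alpha}(\bO)$. So, for a small $c>0$ independent of $k$ and $x$, we have $\kappa/2\le\omega_k\le2\kappa$ in $B_\rho(x)\cap\Omega$. In this set $\kappa^{2-p}A_k$ is uniformly elliptic, and
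\[
|\Div(\kappa^{2-p}A_k\nabla\psi_k)|\le C\kappa^{2-p}(|\psi_k|+1)\le C\rho^{-2}(|\psi_k|+1).
\]
Since $\psi_k=0$ on $\partial\Omega$, the classical local maximum principle gives
\[
|\psi_k(x)|\le C\big(\rho^{-n}\|\psi_k\|_{L^1(\Omega)}+1\big);
\]
see \cite[Theorems 8.17 and 8.25]{GT}, with the exponent lowered to $1$ as in \eqref{sup}. This proves \eqref{ptw}.

\emph{Step 3: the flux.} Test \eqref{adjk} with the truncation of $\psi_k$ at the levels $\pm t$, and use \eqref{L1}. We get
\begin{equation}\label{trunc}
\int_{\{|\psi_k|\le t\}}\omega_k^{p-2}|\nabla\psi_k|^2dx\le Ct,\qquad t>0 .
\end{equation}
Let $\Theta_k=A_k\nabla\psi_k$, $\theta=(p-2)/(mn)$, and $D_j=\{2^j<|\psi_k|\le2^{j+1}\}$ for $j\ge0$. By \eqref{ptw}, $\omega_k^{p-2}\le C2^{-j\theta}$ in $D_j$. Hence
\[
\int_{D_j}|\Theta_k|^2dx\le C2^{j(1-\theta)},\qquad |D_j|\le2^{-j}.
\]
For $1<r<2$, H\"older's inequality gives
\[
\int_{D_j}|\Theta_k|^rdx\le C2^{j(r-1-\theta r/2)}.
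\]
This is summable if $r$ is close to $1$. Using \eqref{trunc} on $\{|\psi_k|\le1\}$, we conclude that $(\Theta_k)$ is bounded in $L^r(\Omega)$.

Splitting $Z$ at the level $|\psi_k|=t$, we also obtain
\[
\int_Z|\Theta_k|\,dx\le C\Big(t\sup_Z\omega_k^{p-2}\Big)^{1/2}+Ct^{-(1-1/r)} .
\]
Letting $k\to\infty$ and then $t\to\infty$ shows that $\Theta_k\to0$ in $L^1(Z)$. Therefore $\Theta_k\rightharpoonup\mathbf 1_{\Omega_0}A\nabla\psi$ in $L^r(\Omega)$. Since $f'(y_k)\to f'(\by)$ uniformly, \eqref{adjk} yields \eqref{adj2}.

\emph{Step 4: the maximum condition on $\Gamma$.} In a neighborhood of $\Gamma_a$ we have $\psi_k\le C$. There, by \eqref{maxk}, for each $u\in U$,
\[
\psi_k(u-a)\le\mu_k\big(g(x,u)-g(x,u_k)+|u-\bu|^2\big)+C(u_k-a).
\]
The right-hand side converges in $L^1$. Pass to the limit in the sense of measures and take absolutely continuous parts. By \eqref{onGamma}, we obtain \eqref{prox}, and hence \eqref{max}, a.e.\ on $\Gamma_a$. The mirror argument applies on $\Gamma_b$.

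\emph{Step 5: nontriviality.} Suppose that $\mu=0$ and $\psi\equiv0$ in $\Omega_0$. By Lemma \ref{vanish}(i) and its mirror version, $\psi_k^+\to0$ locally uniformly in $\bO\setminus\Gamma_b$, and $\psi_k^-\to0$ locally uniformly in $\bO\setminus\Gamma_a$. In particular, $\Psi$ is carried by $\Gamma$. Equation \eqref{adj2} now says that $f'(\by)\Psi=0$ in $\Omega$. So $\Psi=0$ in $\Omega$, by the first condition in \eqref{R}. By the second one, $|\Psi|(\partial\Omega)=|\sigma|(\partial\Omega)=0$. Thus $\Psi=0$.

Choose $\eta\in C(\bO)$ equal to $0$ near $\Gamma_a$ and to $1$ near $\Gamma_b$. Then
\[
\int_\Omega|\psi_k|\,dx=\int_\Omega\big((2\eta-1)\psi_k+2\eta\psi_k^-+2(1-\eta)\psi_k^+\big)dx\to\int_{\bO}(2\eta-1)\,d\Psi=0 .
\]
This contradicts \eqref{L1}, so \eqref{nontriv} holds.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
By \eqref{N}, $\by f'(\by)>0$ on $\Gamma_a$ and $\by f'(\by)<0$ on $\Gamma_b$. Since $\by=0$ on $\partial\Omega$, \eqref{R} holds. We continue with the sequence from the preceding proof. Note that
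\[
A_k\nabla y_k=(p-1)\omega_k^{p-2}\nabla y_k-(p-2)\varepsilon_k^2\omega_k^{p-4}\nabla y_k .
\]
Test \eqref{adjk} with $y_k$ and the equation in \eqref{statek} with $\psi_k$. Comparing the results gives
\[
(p-1)\int_\Omega\psi_k\big(u_k+w_k-\Pi(y_k)\big)dx
=(p-2)\int_\Omega\varepsilon_k^2\omega_k^{p-4}\nabla y_k\cdot\nabla\psi_k\,dx-\mu_k\int_\Omega h_ky_k\,dx .
\]
The first integrand on the right is bounded by $\varepsilon_k|\Theta_k|$. By Step 3, the right-hand side is therefore at most $C(\varepsilon_k+\mu_k)$.

By \eqref{N}, there is $\gamma>0$ with $a+\gamma\le\Pi(y_k)\le b-\gamma$ for large $k$. Then \eqref{bang} gives $\psi_k(u_k-\Pi(y_k))\ge\gamma|\psi_k|-M\mu_k$. In view of \eqref{L1},
\[
(\gamma-\delta_k)(1-\mu_k)\le C(\varepsilon_k+\mu_k).
\]
Hence $\mu>0$, and we divide $(\mu,\psi,\sigma)$ by $\mu$.
\end{proof}

\section{Examples}

The first example uses the information that the adjoint equation carries on the critical set.

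\begin{Example}
Let $a<0<b$, $\lambda\in\R$, $\nu>0$ and $y_d\in L^\infty(\Omega)$, and take
\[
f(y)=\lambda|y|^{p-2}y,\qquad J(y,u)=\frac12\int_\Omega\big(|y-y_d|^2+\nu u^2\big)dx .
\]
If $\lambda$ is an eigenvalue of $-\Delta_p$, the control $u=0$ has infinitely many states. Nevertheless $\Pi\equiv0$ for every $\lambda$, so Theorem \ref{T3} applies to every optimal pair. With $\mu=1$, \eqref{max} becomes
\[
\bu=\min\{b,\max\{a,\psi/\nu\}\}\quad\text{a.e. in }\Omega .
\]
In particular, $\bu$ has a continuous representative on $\Omega_0$.

Suppose that $\lambda>0$ and that $\by$ equals a constant $s$ on a nonempty open set $D\subset\Omega$. Then $\bu=-f(s)$ a.e.\ in $D$. Taking absolutely continuous parts in \eqref{adj2} gives $f'(s)\psi=s-y_d$ there. Put $s_*=s+\nu f(s)f'(s)$. It follows that, a.e.\ in $D$,
\[
y_d=s_*\ \text{ if }a<-f(s)<b,\qquad y_d\ge s_*\ \text{ if }-f(s)=a,\qquad y_d\le s_*\ \text{ if }-f(s)=b .
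\]
In the last two cases $D\subset\Gamma^+$.
\end{Example}

\begin{Remark}
The set $\Gamma^+$ can indeed have interior points. Keep $f$ and $U$ as above, with $\lambda>0$, and let $s>0$ solve $f(s)=-a$. On a sufficiently long interval $\Omega$, take $\by=s$ and $\bu=a$ on a central subinterval. On the two remaining pieces take $\bu=b$, and let $\by$ descend to $0$ according to
\[
\frac{p-1}{p}|\by'|^p=\int_{\by}^s(f(\xi)+b)\,d\xi .
\]
This pair is admissible, and it is optimal for $J=\int_\Omega|y-\by|^2dx$.
\end{Remark}

The second example shows that some exceptional set is needed in Theorem \ref{T1}.

\begin{Example}\label{ex2}
Let $f\equiv0$, $U=[0,1]$ and $J(y,u)=\int_\Omega y\,dx$. All states are nonnegative, so $(\by,\bu)=(0,0)$ is optimal. Here $\Gamma=\bO$ and $\Omega_0=\Gamma^+=\emptyset$. Condition \eqref{nontriv} forces $\mu>0$, whereas \eqref{adj2} would give $\mu\int_\Omega\varphi\,dx=0$ for all $\varphi\in C^1_0(\bO)$. Thus the restriction on the test functions in Theorem \ref{T1} cannot be removed in general, and Theorem \ref{T2} fails without the assumption $f'(\by)\ne0$ on $\Gamma$.
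\end{Example}

\end{document}
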